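# Tree Packing Achieves the Intra-session Coding Region of Multi-rate Peer-to-Peer Conferencing on Every Tree Underlay

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ponec, Sengupta, Chen, Li and Chou showed that overlay trees of depth at most two achieve the intra-session network coding region of multi-source layered conferencing when peer uplinks are the only bottlenecks. We extend the optimality of tree packing to every tree-shaped underlay. Routers only forward packets, and each link has an arbitrary capacity in each direction, so the model covers uplinks, downlinks and nested shared bottlenecks together. The result holds against nonlinear codes, which may also mix layers that have the same set of participants. With $k$ routers and peer set $N$, a fixed family of at most $|N|^k$ trees per layer, each of depth at most $k+1$, is enough. The depth bound is tight, and so is the order of the family size for each fixed $k$. A given rate vector needs only linearly many trees per source. Finally, tree packing can fall short of coding on every router graph that contains a cycle, and on a path of three routers if layers with different participants may be mixed.

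## I. INTRODUCTION AND MOTIVATION

In a multi-rate peer-to-peer (P2P) conference, each source splits its video into layers, and each receiver takes the layers up to some level. Peers may relay packets unchanged along overlay trees, or they may combine packets by network coding. Trees are much easier to run, so it matters whether they give up any rate.

Ponec *et al.* [1, Theorems 1 and 2] proved that trees lose nothing against coding within each layer, provided that only the uplinks of peers are limited. This assumption leaves out two common reasons for using several rates: a peer may have a slow downlink, and the peers of an office, campus or provider may share a link to the outside.

We allow all of these limits by taking the underlay to be an arbitrary tree whose leaves are the peers. The model of [1] is the case of one router with unlimited downlinks. Routers cannot copy packets, so every extra copy must be made by a peer and may load several shared links. The overlay is thus a complete graph with coupled capacities.

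The contributions are as follows.

- **Optimal Tree Packing on Tree Underlays:** For any tree underlay and any capacities, packing *cluster trees* achieves the whole intra-session coding region. It also matches all codes that mix only layers with the same participants, counting the source as a participant (Theorem 1). With one router, cluster trees are the depth-1 and depth-2 trees of [1].
- **Tree Count, Depth and Computation:** With $k$ routers, each layer has at most $|N|^k$ cluster trees to consider, of depth at most $k+1$. A given rate vector needs a number of trees per source that is linear in the network size. A cheapest tree under given link prices can be found in quadratic time (Theorem 2). The depth bound is tight, and the family size is tight up to a factor depending only on $k$ (Theorem 3).
- **Limits of Tree Packing:** Trees are the only connected router graphs on which tree packing matches intra-session coding for every placement of peers and all capacities (Theorem 4). Even on a tree underlay, mixing two layers of one source can beat every tree packing (Theorem 5).

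### A. Related Work

For uplink constraints alone, routing was shown to be optimal for one single-rate source by Li, Chou and Zhang [2] and by Chiu *et al.* [3]. Chen *et al.* [4] and Sengupta *et al.* [5] treated several sources, including coding across sources whose receiver sets are pairwise identical or disjoint. The multi-rate case is due to [1]. Karagöz *et al.* [6] then showed that, for a single source, coding across layers gives no gain. Theorem 5 shows that this last result does not extend to tree underlays.

Kurdoglu, Liu and Wang [7] reduced arbitrary multicast trees to depth-1 and depth-2 trees under uplink and downlink constraints. That is again a one-router model. Celerity [8] allows bottlenecks anywhere, but its optimality guarantee is relative to a two-hop subgraph of the overlay.

If a session has no helpers, Edmonds' branching theorem [9] makes coding unnecessary on any overlay. In a multi-rate conference, however, a receiver of the low layers is a potential helper for the high ones. Yin *et al.* [10] proved that multicast needs no coding in networks without a $K_4$ minor, when every node can copy packets. Theorem 4 shows that the boundary is different when routers only forward. Tree packing and cheapest-tree computation on switch fabrics, including hierarchical ones, are also studied in [11].

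Several of our tools are known. Passing between tree packings and link prices is standard [12], [13]. Contracting nearest-terminal regions to obtain a tree goes back to Mehlhorn [14]. Lemma 3 is a directed form of the total balancedness of balls in a tree, familiar from facility location [15], [16], and our dynamic program follows the usual pattern for location problems on trees. The main new steps are an entropy potential that bounds the price of any code (Lemma 2) and its representation as an average over sets of peers (Lemma 4).

### B. Structure of the Paper

Section II sets up the model and proves the main theorem. Section III gives the cheapest-tree algorithm. Section IV contains the three constructions that show the limits of the theorem, and Section V concludes.

## II. PROBLEM STATEMENT

Table I collects the notation, which follows [1] where possible. Logarithms are to base two.

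**TABLE I. KEY NOTATION**

| Notation | Definition |
|---|---|
| $V$, $N$, $k$ | underlay vertices, peers, number of routers |
| $C_e$, $E$ | capacity of link $e$, set of links of finite capacity |
| $P(a,c)$ | directed underlay path from $a$ to $c$ |
| $S$, $R_s$, $x_r^s$ | sources, receivers of $s$, rate of receiver $r$ |
| $J$ | set of all layers of all sources |
| $s_j$, $G_j$, $z_j$ | source, receivers and rate of layer $j$ |
| $\Gamma_j$ | group of layer $j$, equal to $G_j\cup\{s_j\}$ |
| $\mathcal M_j$ | family of cluster trees for layer $j$ |
| $\xi_m$, $b_e^m$ | rate of tree $m$, number of its branches that use $e$ |

### A. Underlay Model

A *tree underlay* is a finite tree with vertex set $V$. Its leaves form the peer set $N$, and its $k\ge1$ other vertices are routers. Each edge consists of two opposite links, and each link $e$ has a capacity $C_e\in[0,\infty]$. Any peer $u$ can send to any other peer $v$, and doing so loads every link of $P(u,v)$. Routers neither copy nor code. A media server is modeled as one more peer.

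### B. Layer Assignment

We use the layers of [1]. Each source $s\in S\subseteq N$ has receivers $R_s\subseteq N\setminus\{s\}$. Given a nonnegative rate vector $\mathbf x$, list them so that $x^s_{i_1}\le\dots\le x^s_{i_{|R_s|}}$, and put $x^s_{i_0}=0$. For $0\le\ell<|R_s|$, layer $j=(s,\ell)$ has

$$s_j=s,\qquad z_j=x^s_{i_{\ell+1}}-x^s_{i_\ell},\qquad G_j=\{i_{\ell+1},\dots,i_{|R_s|}\}.$$

The *group* of the layer is $\Gamma_j=G_j\cup\{s_j\}$. Every other peer is a *helper* for it.

### C. Rate Regions with Coding

**Rate Region $\mathcal B$ (Intra-session Coding).** A vector $\mathbf x$ is in $\mathcal B$ if there are overlay rates $g^j_{uv}\ge0$ with two properties. First, for each layer $j$ and each $r\in G_j$, the complete digraph on $N$ with capacities $g^j$ has a flow of value $z_j$ from $s_j$ to $r$. Second,

$$\sum_{j\in J}\ \sum_{(u,v):\,e\in P(u,v)}g^j_{uv}\le C_e\qquad\forall e\in E.$$

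This is the region of [1], with flows of one layer sharing each overlay link, written for our underlay.

We also consider a wider class of codes. A *code for the group* $\Gamma$ carries independent uniform messages $W_j$, one for each layer with $\Gamma_j=\Gamma$. Initially $W_j$ is held by $s_j$. The code is a fixed finite list of transmissions between peers, helpers included. Transmission $i$ sends from $u_i$ to $v_i$ a symbol $X_i$ in a fixed finite alphabet $\mathcal X_i$. This symbol is any function of the messages and earlier symbols that $u_i$ holds. At the end, each member of $\Gamma$ estimates the tuple $W$ of all these messages. The load of the code on link $e$ is

$$\Lambda_e=\sum_{i:\,e\in P(u_i,v_i)}\log|\mathcal X_i|.$$

**Rate Region $\mathcal C$ (Intra-group Coding).** A vector $\mathbf x$ is in $\mathcal C$ if each group has a sequence of codes, indexed by $n$, such that $H(W_j)/n\to z_j$ for all $j$, all error probabilities tend to zero, and

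$$\limsup_{n\to\infty}\frac1n\sum_{\Gamma}\Lambda_e^{\Gamma,n}\le C_e\qquad\forall e\in E.$$

We use the theorem of Ahlswede *et al.* [17] in the following form. Suppose a digraph, possibly with cycles, has arc capacities $g$ and a flow of value $z$ from a source to each receiver. Then for every $\varepsilon>0$ and all large $n$, some code delivers at least $n(z-\varepsilon)$ message bits to all receivers and sends at most $n(g_{uv}+\varepsilon)$ bits on each arc. Applying this to each layer gives $\mathcal B\subseteq\mathcal C$.

### D. Achieving the Rate Regions in a Tree Underlay

A *relay map* for a group $\Gamma$ is a map $\sigma:V\to N$ such that

- $\sigma(v)=v$ for every $v\in\Gamma$, and
- for every $a\in V$, the map $\sigma$ is constant on the path between $a$ and $\sigma(a)$.

Each nonempty set $\sigma^{-1}(u)$ is then a subtree containing $u$. We call it a *cluster* with *head* $u$.

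For a source $s\in\Gamma$, the **cluster tree** of $\sigma$ is obtained by contracting each cluster to its head. It has a branch $\sigma(a)\to\sigma(c)$ for each link $(a,c)$ that points away from $s$ and has $\sigma(a)\ne\sigma(c)$. This overlay tree is rooted at $s$ and reaches all of $\Gamma$. The depth of a head $v$ is at most the number of links of $P(s,v)$, and hence at most $k+1$.

Call $\sigma$ *reduced* if each helper is in the same cluster as its adjacent router. A helper for which this fails is a cluster by itself and a leaf of the cluster tree. Moving it into its router's cluster just deletes that leaf. So any relay map can be made reduced without increasing any load.

Let $\mathcal M_j$ be the set of cluster trees, rooted at $s_j$, of reduced relay maps for $\Gamma_j$. Trees of different layers are regarded as distinct. A reduced map is determined by its values on the routers, so $|\mathcal M_j|\le|N|^k$. The family does not depend on the capacities. When $k=1$, mapping the router to the source gives the depth-1 tree of [1], and mapping it to another peer gives the depth-2 tree through that peer.

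**Theorem 1:** For every tree underlay, all capacities and every rate vector $\mathbf x$, the following are equivalent.

1. $\mathbf x\in\mathcal C$.
2. $\mathbf x\in\mathcal B$.
3. There are tree rates $\xi_m\ge0$ such that

$$\sum_{m\in\mathcal M_j}\xi_m=z_j\quad\forall j\in J,\qquad\sum_{j\in J}\sum_{m\in\mathcal M_j}b_e^m\xi_m\le C_e\quad\forall e\in E.\tag{1}$$

When these hold, the rates can be chosen so that at most $|J|+|E|$ trees are used in total, and at most $|R_s|+|E|$ by each source $s$.

If no router has degree two, then $|E|\le4|N|-6$, so the last bound is linear in the number of peers.

The proof compares codes and trees under link prices. Give each link a price $p_e\ge0$, and let $d(a,c)$ be the total price of $P(a,c)$. The function $d$ need not be symmetric. It satisfies $d(a,c)\le d(a,w)+d(w,c)$, with equality if $w$ lies on $P(a,c)$. The price of an overlay tree $m$ is $\sum_ep_eb_e^m$. Let $\gamma_j(p)$ be the least price of a tree in $\mathcal M_j$.

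For nonempty $Y\subseteq N$, define

$$d(Y,a)=\min_{u\in Y}d(u,a),\qquad\Phi(Y)=\sum_{a\in V}(\deg a-2)\,d(Y,a).$$

Let $L(v)$ be the set of links that point away from a vertex $v$. Each vertex other than $v$ is entered by exactly one of them. Therefore, for any $f:V\to\mathbb R$,

$$\sum_{a\in V}(\deg a-2)f(a)=\sum_{(a,c)\in L(v)}\bigl(f(a)-f(c)\bigr)-2f(v).\tag{2}$$

The first lemma expresses tree prices through $\Phi$.

**Lemma 1:** The cluster tree of a relay map $\sigma$, rooted at $s$, has price

$$\sum_{a\in V}(\deg a-2)\,d(\sigma(a),a)-\Phi(\{s\}).\tag{3}$$

If all prices are positive, then $\gamma_j(p)\le\Phi(Y)-\Phi(\{s_j\})$ whenever $\Gamma_j\subseteq Y\subseteq N$.

*Proof:* Put $f(a)=d(\sigma(a),a)$. Applying (2) to $f-d(s,\cdot)$ with $v=s$ shows that (3) equals

$$\sum_{(a,c)\in L(s)}\bigl(f(a)+d(a,c)-f(c)\bigr).$$

Charge each term to the cluster of $c$, and consider the cluster with head $v$. A link of $L(s)$ inside this cluster and not on $P(s,v)$ also points away from $v$, so its term is zero. In particular, the cluster of $s$ is charged nothing.

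If $v\ne s$, let $(a,c)$ be the link of $L(s)$ entering the cluster, and let $u=\sigma(a)$. The remaining terms belong to the links of $P(a,v)$. They telescope to

$$f(a)+d(a,v)-f(v)=d(u,a)+d(a,v)=d(u,v).$$

The last step holds because $u$ and $v$ lie on opposite sides of the edge $\{a,c\}$. So each cluster is charged the price of the branch into its head, which proves the formula.

For the second claim, let $\sigma(a)$ be the peer $u\in Y$ that minimizes $d(u,a)$, with ties broken by a fixed order of $N$. Positive prices give $\sigma(v)=v$ on $Y$. Let $c$ lie on the path from $u=\sigma(a)$ to $a$. For every $u'\in Y$,

$$d(u',a)-d(u,a)\le d(u',c)-d(u,c).$$

A peer preferred to $u$ at $c$ would therefore be preferred at $a$ too. Hence $\sigma(c)=u$, and $\sigma$ is a relay map. By (3), its tree has price $\Phi(Y)-\Phi(\{s_j\})$. Reducing the map does not raise the price. ∎

We now extend $\Phi$ to coded data. A *state* is a family $K=(K_v)_{v\in N}$ of functions of $W$ that together determine $W$. Here $K_v$ is what peer $v$ holds, and $K_A=(K_v)_{v\in A}$. For $a\in V$ and real $t$, define the *ball*

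$$B(a,t)=\{u\in N:d(u,a)\le t\}.$$

The potential of a state is

$$\Psi(K)=\sum_{a\in V}(\deg a-2)\int_0^\infty H\bigl(W\mid K_{B(a,t)}\bigr)\,dt.\tag{4}$$

The integrands vanish for large $t$.

**Lemma 2:** Let $X$ be a function of $K_u$. Replacing $K_v$ by $(K_v,X)$ increases $\Psi$ by at most $d(u,v)H(X)$.

*Proof:* Let $f(a)$ be the decrease of the integral at $a$ in (4). Only balls containing $v$ are affected. For such a ball $B$, the integrand drops by $I(W;X\mid K_B)=H(X\mid K_B)$. Thus

$$f(a)=\int_0^\infty H\bigl(X\mid K_{B(a,\,d(v,a)+t)}\bigr)\,dt.$$

If $(a,c)\in L(v)$, then $d(v,c)=d(v,a)+d(a,c)$. The triangle inequality gives

$$B(a,d(v,a)+t)\subseteq B(c,d(v,c)+t),$$

and so $f(a)\ge f(c)$. By (2), the increase of $\Psi$ is

$$2f(v)-\sum_{(a,c)\in L(v)}\bigl(f(a)-f(c)\bigr).$$

All terms of the sum are nonnegative, and those on $P(v,u)$ add up to $f(v)-f(u)$. The increase is therefore at most $f(v)+f(u)$.

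Every ball in the integral for $f(u)$ contains $u$, so $f(u)=0$. The ball $B(v,t)$ contains $u$ once $t\ge d(u,v)$, so $f(v)\le d(u,v)H(X)$. ∎

Next we show that, as far as balls can tell, every state looks like a distribution of uncoded packets. Fix a vertex $o$, and list the peers $v_1,\dots,v_{|N|}$ by nondecreasing $d(v_i,o)$. Put

$$N_i=\{v_1,\dots,v_i\},\qquad\mathcal A_i=\{B(a,t)\cap N_i:a\in V,\ t\in\mathbb R\}.$$

**Lemma 3:** The members of $\mathcal A_i$ that contain $v_i$ are totally ordered by inclusion.

*Proof:* Root the underlay at $o$. Let $T_c$ be the subtree at $c$, and count each vertex as its own ancestor. Write $v=v_i$. If $c$ is an ancestor of $v$ and $u\in N_i\cap T_c$, then

$$d(u,c)=d(u,o)-d(c,o)\le d(v,o)-d(c,o)=d(v,c).$$

So, for every ancestor $c$ of $v$,

$$v\in B(c,t)\ \Longrightarrow\ N_i\cap T_c\subseteq B(c,t).\tag{5}$$

Take a ball $B(a,t)$ containing $v$, and let $c$ be the lowest common ancestor of $a$ and $v$. The ball $B(c,t-d(c,a))$ contains $v$ and is contained in $B(a,t)$. The two balls agree outside $T_c$, because paths from there to $a$ pass through $c$. By (5), both contain $N_i\cap T_c$. They therefore agree on $N_i$, and it suffices to compare balls centered at ancestors of $v$.

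Let $B(c,t)$ and $B(c',t')$ be two such balls containing $v$, with $c'$ an ancestor of $c$. If $t\ge t'+d(c',c)$, then $B(c',t')\subseteq B(c,t)$. Otherwise, take $u\in B(c,t)\cap N_i$. If $u\in T_{c'}$, then $u\in B(c',t')$ by (5). If $u\notin T_{c'}$, then $d(u,c')=d(u,c)-d(c',c)<t'$, with the same conclusion. ∎

**Lemma 4:** For every state $K$ there are weights $\mu(Y)\ge0$ on the nonempty sets $Y\subseteq N$, with total $H(W)$, such that

$$\sum_{Y:\,Y\cap B=\emptyset}\mu(Y)=H(W\mid K_B)\quad\text{for every ball }B.\tag{6}$$

Consequently, $\Psi(K)=\sum_Y\mu(Y)\Phi(Y)$.

*Proof:* Write $h(A)=H(W\mid K_A)$. We construct nonnegative weights on all subsets of $N_i$ such that, for each $A\in\mathcal A_i$, the sets disjoint from $A$ have total weight $h(A)$. For $i=0$, give the empty set weight $H(W)$.

Suppose the weights for $i-1$ are given, and let $v=v_i$. We will split the weight of each $Y\subseteq N_{i-1}$ between $Y$ and $Y\cup\{v\}$. Any split satisfies the condition for the members of $\mathcal A_i$ that do not contain $v$, since these belong to $\mathcal A_{i-1}$.

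By Lemma 3, the other members are $A_1\cup\{v\},\dots,A_q\cup\{v\}$, where $A_1\subset\dots\subset A_q$ belong to $\mathcal A_{i-1}$. Put

$$h_l=h(A_l),\qquad h'_l=h(A_l\cup\{v\}),\qquad h_{q+1}=h'_{q+1}=0.$$

Then

$$0\le h'_l-h'_{l+1}\le h_l-h_{l+1}\qquad(1\le l\le q).\tag{7}$$

For $l=q$, this says that conditioning reduces entropy. For $l<q$, all the variables are functions of $W$, so (7) reads

$$0\le H(K_{A_{l+1}}\mid K_{A_l},K_v)\le H(K_{A_{l+1}}\mid K_{A_l}),$$

which holds for the same reason.

Let $\mathcal D_l$ be the family of subsets of $N_{i-1}$ disjoint from $A_l$, and let $\mathcal D_{q+1}$ be the empty family. These families decrease with $l$, and $\mathcal D_l\setminus\mathcal D_{l+1}$ has weight $h_l-h_{l+1}$. Within that difference, leave $v$ out on total weight $h'_l-h'_{l+1}$ and add $v$ on the rest. This is possible by (7). Add $v$ to all sets outside $\mathcal D_1$. The sets disjoint from $A_l\cup\{v\}$ now have weight

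$$\sum_{l'=l}^q(h'_{l'}-h'_{l'+1})=h'_l,$$

which completes the induction.

Both $\emptyset$ and $N$ are balls. So the final weights have total $H(W)$, and the empty set has weight $h(N)=0$. Finally, $Y$ is disjoint from $B(a,t)$ exactly when $t<d(Y,a)$. Integrating (6) shows that the integral at $a$ in (4) equals $\sum_Y\mu(Y)d(Y,a)$. Summing over $a$ with the coefficients $\deg a-2$ gives the last claim. ∎

*Proof of Theorem 1:* Statement 3 implies statement 2: let $g^j_{uv}$ be the total rate of the trees of layer $j$ that have the branch $u\to v$. We have already seen that 2 implies 1. It remains to show that 1 implies 3.

*Step 1: the price of a code.* Fix a code for a group $\Gamma$, and assume first that all prices are positive. Sums over $j$ in this step range over the layers with group $\Gamma$. Let $K^0$ and $K$ be the initial and final states. By independence,

$$H(W\mid K^0_B)=\sum_{j:\,s_j\notin B}H(W_j),$$

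and so $\Psi(K^0)=\sum_jH(W_j)\Phi(\{s_j\})$. Apply Lemma 2 to each transmission and Lemma 4 to $K$. This gives

$$\sum_ep_e\Lambda_e\ \ge\ \sum_id(u_i,v_i)H(X_i)\ \ge\ \sum_Y\mu(Y)\Phi(Y)-\sum_jH(W_j)\Phi(\{s_j\}).\tag{8}$$

Put $\eta=\sum_{v\in\Gamma}H(W\mid K_v)$. Each singleton $\{v\}$ is the ball $B(v,0)$. By (6), the sets $Y$ that miss some member of $\Gamma$ have total weight at most $\eta$. Let

$$\Phi^*=\min_{Y\supseteq\Gamma}\Phi(Y),\qquad\kappa(p)=\max_{Y\ne\emptyset}\Phi(Y)-\min_{Y\ne\emptyset}\Phi(Y).$$

Then $\sum_Y\mu(Y)\Phi(Y)\ge H(W)\Phi^*-\kappa(p)\eta$. Since $H(W)=\sum_jH(W_j)$, Lemma 1 turns (8) into

$$\sum_ep_e\Lambda_e\ \ge\ \sum_jH(W_j)\,\gamma_j(p)-\kappa(p)\,\eta.\tag{9}$$

For a fixed code, both sides are continuous in $p$. Hence (9) holds for all $p\ge0$.

*Step 2: the limit.* Let $\mathbf x\in\mathcal C$, and let $p\ge0$ vanish outside $E$. If the $n$-th code of group $\Gamma$ has error probability $\varepsilon_n$, Fano's inequality gives $\eta\le|\Gamma|(1+\varepsilon_nH(W))=o(n)$. Sum (9) over the groups, divide by $n$, and let $n\to\infty$. We obtain

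$$\sum_{e\in E}p_eC_e\ \ge\ \sum_{j\in J}z_j\gamma_j(p).\tag{10}$$

*Step 3: the packing.* Let $Q\subseteq\mathbb R^E$ be the polytope of load vectors of all $\xi\ge0$ that satisfy the equalities in (1). Suppose $Q$ is disjoint from the closed convex set $\{\lambda\in\mathbb R^E:\lambda\le C\}$. Then a hyperplane strictly separates the two sets. Its normal $p$ is nonnegative, because the second set is unbounded below in each coordinate. Thus

$$\sum_{e\in E}p_eC_e<\min_{\lambda\in Q}\sum_{e\in E}p_e\lambda_e=\sum_{j\in J}z_j\gamma_j(p),$$

contrary to (10). So (1) is feasible.

*Step 4: the number of trees.* Discard the layers of rate zero, and let $J^+$ be the rest. A basic feasible solution of (1) has at most $|J^+|+|E|$ positive tree rates. Each layer in $J^+$ uses at least one tree. Hence a source uses at most $|E|$ more trees than it has layers in $J^+$. ∎

### E. Tree-based Formulation for Utility Maximization

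Let $\pi$ specify an ordering of the receivers of each source. It fixes the sets $G_j$, and hence the families $\mathcal M_j$. Let $U_r^s$ be the utility of receiver $r$ for the video of $s$.

**Problem 1 (Utility Maximization over Cluster Trees, for the Ordering $\pi$):**

$$\sup_{\xi\ge0}\ \sum_{s\in S}\sum_{r\in R_s}U_r^s\Bigl(\sum_{j:\,s_j=s,\ r\in G_j}\ \sum_{m\in\mathcal M_j}\xi_m\Bigr)\qquad\text{s.t.}\quad\sum_mb_e^m\xi_m\le C_e\quad\forall e\in E.$$

By Theorem 1, the receiver rate vectors feasible here are exactly the vectors of $\mathcal C$ consistent with $\pi$. This gives the following.

**Corollary 1:** On a tree underlay, the supremum of the aggregate utility over $\mathcal B$, and over $\mathcal C$, equals the largest value of Problem 1 over all orderings $\pi$.

*Remarks:* For concave utilities and fixed $\pi$, Problem 1 is a concave program with linear constraints. As in [1], the choice of $\pi$ is a separate question, which we do not address. In a single-rate conference where $R_s\cup\{s\}$ is the same set for all sources, all layers of positive rate have the same group. Theorem 1 then says that cluster trees match unrestricted coding across sources on every tree underlay.

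## III. A CHEAPEST-TREE ALGORITHM

When $k$ is large, the family $\mathcal M_j$ is too big to list. Price-based methods only need its cheapest member, which we find by minimizing (3).

Root the underlay at $s=s_j$, and let $T_c$ be the subtree at $c$.

**Algorithm 1: Cheapest Cluster Tree.**

1. Compute $d(u,a)$ for all $u\in N$ and $a\in V$.
2. Process the vertices $a$, children before parents. For each $u\in N$, set $F(a,u)=\infty$ if $a\in\Gamma_j$ and $u\ne a$. Otherwise set
$$F(a,u)=(\deg a-2)\,d(u,a)+\sum_{c\text{ child of }a}\begin{cases}F(c,u),&u\in T_c,\\ \min\{F(c,u),F^*(c)\},&u\notin T_c.\end{cases}$$
Then set $F^*(a)=\min_{u\in N\cap T_a}F(a,u)$.
3. Recover $\sigma$ by tracing the minimizing choices from $F(s,s)$.
4. Reduce $\sigma$ and output its cluster tree.

**Theorem 2:** On a tree underlay with prices $p\ge0$, Algorithm 1 uses $O(|V||N|)$ arithmetic operations. Its output has the least price among all overlay trees rooted at $s_j$ that reach $G_j$.

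*Proof:* A map $\sigma:V\to N$ that fixes the members of $\Gamma_j$ is a relay map if and only if each link $(a,c)\in L(s)$ satisfies

$$\sigma(a)=\sigma(c)\qquad\text{or}\qquad\bigl(\sigma(a)\notin T_c\ \text{ and }\ \sigma(c)\in T_c\bigr).\tag{11}$$

Necessity holds because clusters are connected and contain their heads. For sufficiency, walk from any vertex $w$ toward $\sigma(w)$. At each edge the current label lies on the far side, so the second alternative fails and the label stays the same.

By induction, $F(a,u)$ is the minimum of $\sum_{w\in T_a}(\deg w-2)d(\sigma(w),w)$ over labelings of $T_a$ that have $\sigma(a)=u$, fix $\Gamma_j\cap T_a$, and satisfy (11) inside $T_a$. By Lemma 1, the output has price $\gamma_j(p)$.

Now take any overlay tree rooted at $s_j$ that reaches $G_j$, and send one uniform bit along it, with all other messages of the group constant. This is a code with $\eta=0$. By (9), the price of the tree is at least $\gamma_j(p)$.

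The distances take one traversal per peer, and step 2 takes $O(|N|)$ operations per vertex and per edge. ∎

*Remarks:* Algorithm 1 is a separation routine for the dual of (1). For a given rational $\mathbf x$ and rational capacities on $E$, the ellipsoid method [18] therefore decides feasibility and finds a packing in polynomial time, by the argument of [12].

## IV. LIMITS OF TREE PACKING

In this section a packing may use any overlay trees, not only cluster trees. Links whose capacity is not stated are unlimited.

### A. The Case of a Chain of Routers

**Theorem 3:** For all $k\ge1$ and $q\ge2$, there is a tree underlay with $k$ routers, $qk+1$ peers and one layer, together with $q^k$ capacity assignments, such that the following holds. Under each assignment there is exactly one packing of rate 1, and it consists of a single tree of depth $k+1$. These $q^k$ trees are distinct.

*Proof:* Take a path of routers $a_1,\dots,a_k$. The forward links $(a_{i-1},a_i)$ have capacity 1, and the backward links have capacity 0. Attach the source $s$ to $a_1$ with uplink capacity 1, and attach $q$ receivers to each router. To fix an assignment, choose one receiver $u_i$ at each $a_i$ and give all other receivers uplink capacity 0.

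Consider the tree $s\to u_1\to\dots\to u_k$ in which $u_i$ also serves the other receivers at $a_i$. It has depth $k+1$ and supports rate 1.

In any packing of rate 1, a tree of positive rate avoids all links of capacity 0. Each tree uses the source uplink and each forward link at least once, and hence exactly once. The parent of $u_1$ can only be $s$, so $s$ has no other child. For $i\ge2$, the branch into $u_i$ must use $(a_{i-1},a_i)$, and no other branch can use that link. It follows that this branch starts at $u_{i-1}$, and that at every router $a_i$ the other receivers are children of $u_i$. ∎

Thus depth two already fails with two routers. Also, a family of trees chosen without knowing the capacities may need $((|N|-1)/k)^k$ members.

### B. The Case of a Cycle

Now let the routers form any connected simple graph, with each peer attached to one router. Routers still only forward, and packets may take any routes.

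**Theorem 4:** If the router graph contains a cycle, then for every $\varepsilon>0$ there are peers, capacities and a single layer for which coding achieves rate 2, while every tree packing has rate at most $9/5+\varepsilon$. Hence tree packing achieves the intra-session coding region for all peer placements, demands and capacities if and only if the router graph is a tree.

*Proof:* We embed the familiar three-relay example of network coding [17]. Let $M$ be a positive integer. Orient the cycle, give its forward links capacity $M+2$, and give all other links between routers capacity 0.

Choose routers $a_0,a_1,a_2$ in cyclic order, with indices modulo 3. They divide the cycle into three arcs. At each $a_i$, attach a helper $h_i$ with downlink capacity 1 and $M$ receivers with uplink capacity 0. Attach the source to $a_0$ with uplink capacity 3.

The source sends the bits $W_0$, $W_1$ and $W_0\oplus W_1$ to $h_0$, $h_1$ and $h_2$, respectively. Each $h_i$ sends its bit to the receivers at $a_i$ and $a_{i+1}$. Each arc carries at most $M+2$ bits, and every receiver decodes both message bits. So coding achieves rate 2.

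To bound packings, put price 1 on one link of each arc, price $2M$ on each helper downlink, and price 2 on the source uplink. All other prices are zero. The total price of the capacities is

$$3(M+2)+6M+6=9M+12.$$

In a tree of positive rate, all receivers are leaves. A branch into a receiver at $a_i$ costs at least 2 if it starts at the source, and at least $\delta$ if it starts at $h_{i-\delta}$, for $\delta=0,1,2$. A branch into a helper costs at least $2M$. So trees with zero, one, two and three helpers cost at least

$$6M,\qquad2M+3M,\qquad4M+M,\qquad6M,$$

respectively. Every packing therefore has rate at most $(9M+12)/(5M)$, which tends to $9/5$.

If the router graph is a tree, delete the routers that lie on no path between peers and apply Theorem 1. ∎

### C. The Case of Coding Across Layers

The restriction to equal groups in Theorem 1 cannot simply be dropped. The example below is in the style of nested multicast on combination networks [19].

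**Theorem 5:** There is a tree underlay with three routers and one source with two layers, for which layer rates $(1,1)$ are achievable by coding across the layers but not by tree packing.

*Proof:* Let $M=27$, and take a path of routers $a_1,a_2,a_3$. The backward links have capacity 0, and $(a_1,a_2)$ has capacity $M+2$. Attach the following peers:

- the source $s$ at $a_1$, with uplink capacity 4;
- at each router, $M$ *full receivers*, which want both layers and have uplink capacity 0;
- receivers $u$ at $a_1$ and $u'$ at $a_3$, which want only the base layer, with $u$ having uplink capacity $M$;
- helpers $h$ at $a_1$ and $h'$ at $a_2$.

Each of $u,u',h,h'$ has downlink capacity 1.

Let $W_0$ be a base bit and $W_1$ an enhancement bit. The source sends $W_0$ to $u$ and $u'$, $W_1$ to $h$, and $W_0\oplus W_1$ to $h'$. The full receivers at $a_1$ are served by $u$ and $h$, those at $a_2$ by $h$ and $h'$, and those at $a_3$ by $h'$ and $u'$. All capacities are respected and all demands are met.

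Suppose a packing achieves $(1,1)$. The base layer fills the downlinks of $u$ and $u'$, so neither lies on an enhancement tree of positive rate. Let $\alpha$ and $\alpha'$ be the total rates of the base trees through $h$ and through $h'$. Define $\beta$ and $\beta'$ in the same way for enhancement trees. Then $\alpha+\beta\le1$ and $\alpha'+\beta'\le1$.

In an enhancement tree that avoids $h$, the source must serve all full receivers at $a_1$. Hence

$$M\alpha\le M(1-\beta)\le4.$$

In a base tree that avoids $h$, the full receivers at $a_1$ are served by $s$ or $u$. If the tree also avoids $h'$, so are those at $a_2$. The uplinks of $s$ and $u$ give

$$M(1-\alpha)+M(1-\alpha-\alpha')\le M+4.$$

Therefore $M\beta'\le M(1-\alpha')\le4+2M\alpha\le12$.

Finally, in an enhancement tree that avoids $h'$, the $2M$ full receivers at $a_2$ and $a_3$ are served by $s$ or $h$, across $(a_1,a_2)$. So $2M(1-\beta')\le M+2$. This gives $M\le2+2M\beta'\le26$, a contradiction. ∎

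## V. CONCLUSION

On any tree underlay with forwarding routers, cluster trees achieve every rate vector that coding within a layer, or within a group, can achieve. This extends the tree packing theorem of [1] from uplink constraints to arbitrary nested bottlenecks in both directions. No other connected router graph has this property for all peer placements and capacities, and the property can fail once layers with different groups are mixed. We have not addressed the choice of the best receiver ordering, or whether the distributed algorithms of [1] converge when run on cluster trees.
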